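# A short proof of the limit theorem for the linearly interpolated FDH estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the limit distribution of the linearly interpolated free disposal hull (LFDH) estimator of a monotone frontier. Jeong and Simar stated, with an outline of proof, that its rescaled error has the same limit as the estimator computed from a uniform sample above a hyperplane. We give a complete and elementary proof for any number of inputs and outputs. It applies at a point where the frontier is differentiable, with nonzero slope in each input and output, and where the density has a positive limit. The simulated estimator is understood to use the same dominance order and the same paraboloid as the original one. The proof restricts the sample to a dominance orthant, which with high probability leaves the estimator exactly unchanged, and it yields convergence in total variation. Examples show that the slope condition cannot be dropped and that the simulation cannot ignore the change of coordinates.

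**Key words:** Nonparametric frontiers; Free disposal hull; Delaunay interpolation; Poisson approximation.

**AMS Classification:** 62G20, 62G05, 60D05, 62P20

## 1 Introduction

This paper concerns the sampling distribution of a nonparametric estimator of a monotone, possibly nonconvex, frontier. Firms use inputs $x\in\mathbb R^p_+$ to produce outputs $y\in\mathbb R^q_+$, and the feasible pairs form a set $\Psi$. Under free disposability, a feasible pair stays feasible when inputs are raised or outputs are lowered. The input efficiency score is

$$\theta(x,y)=\inf\{\theta\ge 0\mid(\theta x,y)\in\Psi\},\tag{1.1}$$

and it must be estimated from $n$ observed firms. We write $d=p+q$ and $k=d-1$ throughout.

The free disposal hull (FDH) estimator of Deprins, Simar and Tulkens (1984) has a staircase frontier. Park, Simar and Weiner (2000) showed that its error, multiplied by $n^{1/d}$, has a Weibull limit. Jeong and Simar (2004) introduced the LFDH estimator, which interpolates the FDH vertices linearly over a Delaunay triangulation. Their main result, Theorem 4.1, says that its rescaled error has the same limit distribution as the LFDH estimator of a simulated uniform sample.

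Their argument follows the strategy of Hwang, Park and Ryu (2002). It rescales the data, approximates the frontier by a hyperplane and the density by a constant, and refers for the rest to the proof of Theorem 1 in Jeong and Park (2006). That theorem, also used by Park, Jeong and Simar (2010), concerns convex hulls under a curved frontier. For the LFDH there is no curvature to keep distant observations out of the estimator, and the selection of vertices is discontinuous in the data. We know of no earlier proof in which these points are worked out.

The aim here is a short, self-contained proof. It rests on one observation: restricting a sample to a dominance orthant does not change which of the remaining points are FDH vertices. The estimator can therefore be replaced, exactly, by a function of the few observations in one small orthant. We need no continuity property of the estimator, no infinite point process, and no separate analysis of the simulated sample. The main tools are linear programming duality and the Poisson limit of the binomial distribution.

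Several ingredients are borrowed. Dominance orthants are the basic sets in Park, Simar and Weiner (2000). Surrounding the point of interest by occupied cells is a device of Kneip, Park and Simar (1998), and Kneip, Simar and Wilson (2008) localize the convex-hull (DEA) estimator. Combining local determination with a Poisson limit is the idea of stabilization; see Penrose and Yukich (2003), and Yukich (2015) for undominated points near a boundary.

Two points of the original statement must be made precise.

* Jeong and Simar present their Assumption 1a as the counterpart, in new coordinates, of their Assumption 1. For $p\ge2$ the two are not equivalent. We retain the slope condition of Assumption 1, without which the theorem is false (Section A.1).
* The simulated sample lives in rescaled coordinates. We apply the *same* estimator to it, so the dominance order and the paraboloid are rescaled with the data. If the change of coordinates is ignored, the theorem is again false (Section A.2).

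Section 2 gives the assumptions and the property of the FDH vertices that we use. Section 3 defines the LFDH estimator and localizes it. Section 4 proves the limit theorem, and Section 5 concludes. The Appendix contains only counterexamples and is not needed for the proof.

## 2 The FDH vertices

We use the coordinates of Jeong and Simar. Fix a firm $(x_0,y_0)$ with $x_0\neq0$ and an orthonormal basis $v_1,\dots,v_{p-1}$ of $x_0^\perp$, and put

$$z=\big(x'v_1,\dots,x'v_{p-1},(y-y_0)'\big)'\in\mathbb R^k,\qquad u=x'x_0/|x_0|.$$

Let $G$ be the image of $\Psi$, let $g(z)=\inf\{u\mid(z,u)\in G\}$ be its frontier, and let $S_n$ be the set of transformed observations. We estimate $g$ at a fixed $z_0$ and write $a_0=(z_0,g(z_0))$.

The directions of disposal $\{x\ge0,\ y\le0\}$ become a closed convex cone $K$. It has nonempty interior and contains the vertical vector $e=(0,1)$. A point $a$ *dominates* $b\ne a$ if $b-a\in K$, and we call $b-K$ an *orthant*. The open ball with centre $b$ and radius $r$ is denoted by $B(b,r)$.

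**Assumption A.** In a neighbourhood $N$ of $a_0$, the set $G$ coincides with $\{u\ge g(z)\}$, and free disposability holds in the sense that $(G+K)\cap N\subset G$. The function $g$ is differentiable at $z_0$, and the linear form
$$\ell(z,u)=u-\nabla g(z_0)'z$$
is positive on $K\setminus\{0\}$.

**Assumption B.** The observations are iid with a density $f$ that vanishes outside $G$, and $f(a)\to f_0\in(0,\infty)$ as $a\to a_0$ within $G$.

These are local and weaker forms of Assumptions 1, 1a and 2a of Jeong and Simar. Only the positivity of $\ell$ calls for comment. Free disposability gives $\ell\ge0$ on $K$, so positivity means that $\ell$ vanishes on none of the $d$ edges of $K$, which are the input and output directions. Since $\theta=1$ on the frontier, the differential of $\theta$ at $a_0$ is a multiple of $\ell$. Positivity thus follows from their Assumption 1, by which no partial derivative of $\theta$ is zero. For $p=1$ it also follows from their Assumption 1a, by which no partial derivative of $g$ is zero.

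From now on we move the origin to $a_0$, while still writing $\hat g_{\rm LFDH}(z_0)-g(z_0)$ for the estimation error. The tangent plane of the frontier is then $\{\ell=0\}$.

For a finite set $S\subset\mathbb R^d$, let $E(S)$ be the set of its undominated points. Ties in the inputs and outputs have probability zero, so $E(S_n)$ is almost surely the set of FDH-efficient vertices. An orthant contains everything that dominates one of its points. Hence

$$E\big(S\cap(b-K)\big)=E(S)\cap(b-K).\tag{2.1}$$

In particular, *an orthant that meets $S$ also meets $E(S)$.*

## 3 The LFDH estimator

### 3.1 Main idea

The proof has three steps.

**Step 1:** If finitely many fixed open sets each contain an FDH vertex, then all the interpolated vertices lie in a fixed orthant $W$. By (2.1), the data outside $W$ can then be discarded.

**Step 2:** After rescaling, the data in an orthant converge in total variation to a finite Poisson sample, whose law involves $g$ and $f$ only through $\ell$ and $f_0$.

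**Step 3:** By (2.1) again, the hypothesis of Step 1 holds as soon as finitely many orthants are occupied. Step 2 shows that this is very likely.

### 3.2 Definition and localization

Jeong and Simar select the vertices to be interpolated by lifting them to a paraboloid, a construction going back to Brown (1979). Writing $E(S)=\{(z_i,u_i)\}$, they solve

$$\min\Big\{\sum_i\gamma_i|z_i|^2\ \Big|\ \sum_i\gamma_iz_i=0,\ \sum_i\gamma_i=1,\ \gamma_i\ge0\Big\}.\tag{3.1}$$

Moving the centre of the paraboloid only adds a constant to the objective, so our choice of origin is harmless.

Let $V(S)$ be the set of points that have positive weight in some optimal solution, with $V(S)=\emptyset$ if (3.1) is infeasible. (For a sample with a density there is almost surely at most one optimal solution, but we shall not need this.) The LFDH estimator is given by

$$\hat g_{\rm LFDH}(z_0)-g(z_0)=T\big(V(S_n)\big),\qquad T(V)=\min\{u\mid(0,u)\in\operatorname{conv}V\}.\tag{3.2}$$

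We set $T(\emptyset)=0$; this case will have vanishing probability. The maps $V$ and $T$ are semialgebraic for each cardinality, hence measurable. For $c>0$ they satisfy $V(cS)=cV(S)$ and $T(cV)=cT(V)$.

Deleting variables that vanish in every optimal solution does not change the optimal solutions of a linear program. So (2.1) gives

$$\emptyset\neq V(S)\subset b-K\quad\Longrightarrow\quad V(S)=V\big(S\cap(b-K)\big).\tag{3.3}$$

We now fix the sets of Step 1. Choose $w$ such that $B(w,4k+1)\subset K$, let $m=\ell(w)>0$, and put

$$W=(me+w)-K,\qquad U_0=B(me-w,1).$$

Let $U_1,\dots,U_{2^k}$ be the columns

$$\{(z,u)\mid 1<\sigma_jz^{(j)}<2,\ j=1,\dots,k\},\qquad\sigma\in\{-1,1\}^k.$$

Each of $U_0,\dots,U_{2^k}$ is open and meets the plane $\{\ell=0\}$.

**Lemma 3.1.** *If $S$ is finite and $E(S)$ meets each of $U_0,\dots,U_{2^k}$, then $\emptyset\ne V(S)\subset W$.*

*Proof.* Given $\beta\in\mathbb R^k$, the column whose signs match those of $\beta$ provides a point of $E(S)$ with

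$$\beta'z\ge|\beta|,\qquad |z|^2\le4k.\tag{3.4}$$

Thus no hyperplane strictly separates $0$ from the $z_i$, and (3.1) is feasible. Let $\alpha\ge0$ be its optimal value. By linear programming duality and complementary slackness, there is a $\beta$ such that

$$\alpha+\beta'z\le|z|^2\ \text{ on }E(S),\quad\text{with equality on }V(S).$$

Applying this to the point in (3.4) gives $\alpha+|\beta|\le4k$. Every $(z,u)\in V(S)$ therefore satisfies $|z|^2\le4k\max(1,|z|)$, so that

$$|z|\le4k.\tag{3.5}$$

Next take $a=me-w+\xi\in S$ with $|\xi|<1$. If $u\ge m$, then

$$(z,u)-a=\{w+(z,0)-\xi\}+(u-m)e$$

lies in the interior of $K$. Then $a$ dominates $(z,u)$, which is impossible. Hence $u<m$, and

$$(me+w)-(z,u)=\{w-(z,0)\}+(m-u)e\in K.$$

This says that $(z,u)\in W$. $\square$

## 4 Asymptotic distribution

### 4.1 The limit theorem

By Assumption A and compactness, we can fix a constant $C$, depending only on $K$ and $\ell$, such that $C\ell(v)\ge2|v|$ for all $v\in K$. When $\ell(b)>0$, the set

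$$\Delta_b=(b-K)\cap\{\ell>0\}$$

is contained in $B(b,C\ell(b))$ and has positive volume $|\Delta_b|$.

**Lemma 4.1.** *Under Assumptions A and B, fix $R>0$ and $b$ with $\ell(b)>0$, and put $t=Rn^{-1/d}$. Then:*

(i) *for large $n$, $(G/t)\cap(b-K)\subset B(b,C\ell(b))$;*

(ii) *$(S_n/t)\cap(b-K)$ converges in total variation to a Poisson process of intensity $R^df_0$ on $\Delta_b$.*

*Proof.* (i) On the compact set $\Sigma=\{b-v\mid v\in K,\ |v|=C\ell(b)\}$ we have $\ell\le-\ell(b)<0$. By differentiability of $g$, it follows that $t\Sigma\subset N\setminus G$ for small $t$. A point of $b-K$ outside the ball equals or dominates a point of $\Sigma$. By free disposability it cannot belong to $G/t$.

(ii) Off the plane $\{\ell=0\}$ we have $f(ta)\to f_0I\{\ell(a)>0\}$. Since $f$ is bounded near the origin, (i) and bounded convergence show that this also holds in $L^1(b-K)$. The number of points of $S_n/t$ in $b-K$ is binomial with mean

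$$R^d\int_{b-K}f(ta)\,da\longrightarrow R^df_0|\Delta_b|,$$

so it converges in total variation to a Poisson variable with that mean. Given their number, the points are iid with density proportional to $f(t\,\cdot)$ on $b-K$. This density tends in $L^1$ to the uniform density on $\Delta_b$, and hence the joint density of any fixed number of points converges in $L^1$ as well. $\square$

We now describe the simulated estimator of Jeong and Simar. Suppose that $g_1=\operatorname{diag}\nabla g(z_0)$ is nonsingular, and put $\kappa=(|\det g_1|/f_0)^{1/d}$. In the coordinates $(z^*,u^*)=L_n(z,u)=n^{1/d}(g_1z,u)$, draw $n$ independent uniform points from

$$\mathcal B_\kappa=\Big\{(z^*,u^*)\ \Big|\ z^*\in\big[-\tfrac\kappa2n^{1/d},\tfrac\kappa2n^{1/d}\big]^k,\ \ 0\le u^*-\mathbf 1'z^*\le\kappa n^{1/d}\Big\}.$$

Let $\hat g^*_{\rm LFDH}(0)$ be the LFDH estimator of this sample, expressed in these coordinates. Its dominance cone is $L_nK$ and its paraboloid is $|g_1^{-1}z^*|^2$. Equivalently, if $S_n^\circ$ is the preimage of the sample under $L_n$, then

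$$\hat g^*_{\rm LFDH}(0)=n^{1/d}\,T\big(V(S_n^\circ)\big).\tag{4.1}$$

**Theorem 4.1.** *Let Assumptions A and B hold.*

(a) *The random set $n^{1/d}V(S_n)$ converges in total variation to a nonempty finite random set $V_\infty$, whose law depends only on $K$, $\ell$ and $f_0$.*

(b) *If $g_1$ is nonsingular, then $n^{1/d}\{\hat g_{\rm LFDH}(z_0)-g(z_0)\}$ and $\hat g^*_{\rm LFDH}(0)$ have the same limit distribution. Both converge in total variation to $T(V_\infty)$.*

*Proof.* (a) Since $U_j$ is open and meets $\{\ell=0\}$, we can choose $b_j$ slightly above this plane so that $B(b_j,C\ell(b_j))\subset U_j$. Fix $R>0$ and let $S=n^{1/d}S_n/R$.

If $S$ meets $b_j-K$, then so does $E(S)$, by (2.1). For large $n$, Lemma 4.1(i) places this vertex in $U_j$. Therefore, when $S$ meets all the orthants $b_j-K$, Lemma 3.1 and (3.3) give

$$n^{1/d}V(S_n)=R\,V(S)=R\,V(S\cap W)\neq\emptyset.\tag{4.2}$$

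By Lemma 4.1(ii), the upper limit of the probability that (4.2) fails is at most

$$\varepsilon(R)=\sum_{j=0}^{2^k}\exp\big(-R^df_0|\Delta_{b_j}|\big).$$

Lemma 4.1(ii) also applies to $W$, since $\ell(me+w)=2m>0$. A measurable map does not increase the total variation distance $d_{\rm TV}$. So the law of $R\,V(S\cap W)$ converges in total variation to a law $\mu_R$ determined by $K$, $\ell$, $f_0$ and $R$. If $P_n$ denotes the law of $n^{1/d}V(S_n)$, we obtain

$$\limsup_{n\to\infty}d_{\rm TV}(P_n,\mu_R)\le\varepsilon(R).$$

As $\varepsilon(R)\to0$ when $R\to\infty$, the sequence $P_n$ is Cauchy in the complete metric $d_{\rm TV}$, and its limit equals $\lim_{R\to\infty}\mu_R$. This limit depends only on $K$, $\ell$ and $f_0$. By (4.2) it gives no mass to the empty set.

(b) The sample $S_n^\circ$ is uniform on

$$L_n^{-1}\mathcal B_\kappa=\big\{(z,u)\mid g_1z\in[-\kappa/2,\kappa/2]^k,\ 0\le\ell(z,u)\le\kappa\big\}.$$

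This set does not depend on $n$, and its volume is $\kappa^d/|\det g_1|=1/f_0$. It lies in the half-space $\{\ell\ge0\}$ and coincides with it near the origin. Hence $S_n^\circ$ itself satisfies Assumptions A and B, with the same $K$, $\ell$ and $f_0$. Apply (a) to both samples and use (3.2) and (4.1). $\square$

**Remark 1.** The limit $T(V_\infty)$ has a density. Indeed, the minimum in (3.2) is attained at an extreme point of the polytope of feasible weights. Given $z_1,\dots,z_n$, it is thus one of finitely many fixed convex combinations of $u_1,\dots,u_n$, each of which has a conditional density. On the event $V(S_n)\ne\emptyset$, the error therefore falls in any given Lebesgue null set with probability zero. Convergence in total variation passes this property to the limit.

**Remark 2.** The properties of $K$ used above are preserved by invertible linear changes of $z$. The theorem therefore holds with any positive definite quadratic form in (3.1), provided the same form is used for both samples. For instance, simulating with the cone $L_nK$ and the paraboloid $|z^*|^2$ gives the limit for the estimator that lifts the data by $|g_1z|^2$. When $p=q=1$, the choice of form is immaterial.

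### 4.2 Efficiency scores

Take $z_0=0$, so that $a_0$ is the radial projection of the firm $(x_0,y_0)$ on the frontier, and write $\theta_0=\theta(x_0,y_0)$. Jeong and Simar consider two estimators of $\theta_0$. The first, $\bar\theta_n$, interpolates the selected vertices. The second, $\tilde\theta_n$, is the DEA score with these vertices as reference set. In our notation,

$$\bar\theta_n-\theta_0=\frac{T(V(S_n))}{|x_0|},\qquad\tilde\theta_n-\theta_0=\frac{\tilde T(V(S_n))}{|x_0|},$$

where $\tilde T(V)=\min\{u\mid(0,u)\in\operatorname{conv}V+K\}$ and $\tilde T(\emptyset)=0$. Since $\tilde T$ is also measurable and homogeneous, Theorem 4.1(a), applied to $S_n$ and $S_n^\circ$, gives the following.

**Corollary 4.1.** *Under Assumptions A and B at $z_0=0$,*

$$n^{1/d}(\bar\theta_n-\theta_0)\to T(V_\infty)/|x_0|,\qquad n^{1/d}(\tilde\theta_n-\theta_0)\to\tilde T(V_\infty)/|x_0|$$

*in total variation. If $g_1$ is nonsingular, these are also the limits of $\hat g^*_{\rm LFDH}(0)/|x_0|$ and of $n^{1/d}\tilde T(V(S_n^\circ))/|x_0|$, respectively.*

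For $p=q=1$ the two scores coincide, because the segment joining two FDH vertices is increasing. Corollary 4.1 of Jeong and Simar identifies the two limits in every dimension. Section A.3 shows that they can differ, so each score should be simulated with its own formula.

## 5 Conclusion

We have proved the limit theorem for the LFDH estimator at a point where the frontier is differentiable, with nonzero slope in every input and output, and where the density has a positive limit. The orthant identity (2.1) is used twice: to find FDH vertices near prescribed points, and to discard the rest of the sample without changing the estimator. What remains is a binomial-to-Poisson approximation, and the simulated sample is a special case of the model.

The argument gives the limit of the whole set of interpolated vertices in total variation. It therefore also covers any measurable function of the rescaled vertices.

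## A Appendix: Three counterexamples

### A.1 Nonzero partial derivatives of $g$ do not suffice

Let $p=2$, $q=1$, $x_0=(1,1)'$, $y_0=1$ and $z_0=0$. The function $\phi(y)=y+\frac12|y-1|^{21/20}$ is continuously differentiable on $[0,2]$, with derivative between $1/3$ and $2$. Let $(x^{(1)},y)$ be uniform on $\{0\le y\le2,\ \phi(y)\le x^{(1)}\le3\}$. Let $x^{(2)}=x^{(1)}+s$, where $s$ is independent of $(x^{(1)},y)$ and uniform on $[-\frac12,\frac12]$.

The support is the freely disposable set $\{x^{(1)}\ge\phi(y)\}$ cut down to a bounded region, and the density on it is constant. With $z=(s/\sqrt2,\ y-1)'$, the frontier is

$$g(z)=g(0)+z^{(1)}+\sqrt2\,z^{(2)}+2^{-1/2}|z^{(2)}|^{21/20}.\tag{A.1}$$

Its partial derivatives are continuous and never zero, so Assumptions 1a and 2a of Jeong and Simar hold. However, $\ell$ vanishes in the direction of the second input. We show that $n^{1/3}\{\hat g_{\rm LFDH}(0)-g(0)\}\to\infty$ in probability. Below, $c$ denotes positive constants.

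Cut $[\frac12,\frac32]$ into $\lceil n^{0.45}\rceil$ equal intervals $[\tau,\tau']$. Each set $\{y\ge \tau,\ x^{(1)}\le\phi(\tau')\}$ has probability of order $n^{-0.9}$, so with probability tending to one all of them are occupied. Each then contains an observation with $y\in[\tau,\tau']$ that is undominated in the two variables $(x^{(1)},y)$, and is thus an FDH vertex. These vertices can be chosen without looking at $s$.

Put $r=n^{-0.2}$. For each of the four columns $rU_j$, at least $crn^{0.45}$ of these vertices have $z^{(2)}$ in the required range. Each of them independently has $z^{(1)}$ in the required range with probability at least $cr$. Since $r^2n^{0.45}\to\infty$, all four columns contain a vertex with probability tending to one. The proof of (3.5) uses only the columns, so then $V(S_n)\ne\emptyset$ and $|z|\le8r$ on $V(S_n)$.

Now consider an observation with $|z|\le\frac14$, and put $\eta=x^{(1)}-\phi(y)$. It is dominated by any observation with smaller $x^{(1)}$, smaller $s$ and larger $y$, and this region has probability at least $c\eta^2$. The expected number of FDH vertices with $|z^{(1)}|\le8r$ and $|z^{(2)}|\le n^{-0.31}$ is therefore

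$$O\Big(n\cdot r\cdot n^{-0.31}\int_0^\infty e^{-c(n-1)\eta^2}d\eta\Big)=O(n^{-0.01}).$$

So, with probability tending to one, $|z^{(2)}|>n^{-0.31}$ on $V(S_n)$. All observations lie above (A.1), whose linear part cancels on interpolation at $0$. Hence

$$\hat g_{\rm LFDH}(0)-g(0)\ge2^{-1/2}n^{-0.3255},$$

and the claim follows because $0.3255<1/3$.

### A.2 The simulation cannot ignore the change of coordinates

Suppose that the sample from $\mathcal B_\kappa$ is processed by a fixed scale-equivariant rule, for instance with the cone $\{z^*\le0,\ u^*\ge0\}$ and the paraboloid $|z^*|^2$. Since $\mathcal B_\kappa=\kappa\mathcal B_1$, the result is distributed as $\kappa Z_n$, where the law of $Z_n$ depends only on $n$, $p$ and $q$.

Take $p=3$, $q=1$, $x_0=(1,1,1)'$, $y_0=7$, $z_0=0$, and the frontier $y=\nu'x$ with $\nu=(1,2,4)'$. Use the basis $v_1=(1,-1,0)'/\sqrt2$, $v_2=(1,1,-2)'/\sqrt6$. Then

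$$|\det g_1|=(\sqrt3/7)^3\,|\nu'v_1|\,|\nu'v_2|.$$

Exchanging the labels of the last two inputs changes neither the estimation error nor $f_0$. But it multiplies $|\det g_1|$ by $3/5$, and so it changes $\kappa$. If Theorem 4.1(b) held for the fixed rule, the limit law would be invariant under a nontrivial dilation. It would then be concentrated at $0$, contrary to Remark 1.

### A.3 The two efficiency scores can have different limits

Let $p=1$, $q=2$ and $\nabla g(0)=(1,1)'$, so that $K=\{z\le0,\ u\ge0\}$. The points

$$a_1=(2,-1,2),\qquad a_2=(-1,2,2),\qquad a_3=(-\tfrac12,-\tfrac12,4)$$

lie in $\{\ell>0\}$, and none dominates another. The weights $(\frac14,\frac14,\frac12)$ give $T=3$, while the midpoint of $a_1$ and $a_2$ gives $\tilde T\le2$. The inequality $\tilde T<T$ persists for all nearby triples.

Choose a finite set $F\subset\{\ell=0\}\setminus\{0\}$ that meets every $U_j$. For large $R$, no point of $D=RF\cup\{a_1,a_2,a_3\}$ dominates another, and in the $z$-plane the points of $RF$ lie strictly outside the circle through $a_1,a_2,a_3$. These properties also persist under small perturbations. Fix such an $R$, and an orthant that contains $RW$ and has $D$ in its interior.

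By Lemma 4.1(ii), with probability bounded away from zero for large $n$, the part of $n^{1/3}S_n$ in this orthant consists of exactly one point close to each point of $D$. By (2.1) these points are all FDH vertices. By Lemma 3.1 and (3.3) they determine $n^{1/3}V(S_n)$. This set is the triple close to $a_1,a_2,a_3$, because in the $z$-plane that triangle has $0$ in its interior and all the other points lie outside its circumcircle.

Thus $\tilde T(V_\infty)<T(V_\infty)$ with positive probability. Since $\tilde T\le T$ always, the two limits in Corollary 4.1 have different laws.
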